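# A Cube-Root Law for the Solution Path of the $L_{0/1}$ Soft-Margin SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**—As its penalty $C$ varies, the support vector machine with the $L_{0/1}$ soft-margin loss ($L_{0/1}$-SVM) jumps from one classifier to another. We ask how many classifiers it visits. With $m$ samples the worst-case answer is $m/2+1$, even on the real line and for $C\in[1,2]$. We prove that on random data the expected number is at most $m^{1/3}$, up to factors polynomial in the dimension, in $\log m$ and in the logarithmic length of the range of $C$. This holds for independent samples from every distribution, and for arbitrary features with randomly flipped labels. The proof peels off successive layers of $L_{0/1}$ support vectors. For smooth distributions the bound is sharp up to logarithms, and the number of classifiers with penalty at least $C$ is of order $(m^2/C)^{1/9}$. For fixed penalties, the norm of the solution grows like $(Cm)^{1/3}$, and the relative error in this law has the exact exponent $2/9$.

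**Index Terms**—$L_{0/1}$ soft-margin loss, $L_{0/1}$ support vectors, solution path, cube-root asymptotics, outliers.

## 1 Introduction

Given samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, and a penalty $C>0$, the $L_{0/1}$-SVM is the problem

$$
\min_{\mathbf w\in\mathbb R^n,\ b\in\mathbb R}\ \frac12\|\mathbf w\|^2+C\,\#\{i:\ y_i(\langle\mathbf w,\mathbf x_i\rangle+b)<1\}.\tag{1}
$$

Wang, Shao, Zhou, Zhang and Xiu [1] developed an optimality theory for (1). They showed that all of its support vectors lie on the support hyperplanes $\langle\mathbf w,\mathbf x\rangle+b=\pm1$, and they argued that this should make the support vectors few. Their experiments tune $C$ over a grid, on data with and without flipped labels.

This property of the support vectors has a consequence for tuning. A nonconstant solution of (1) is the hard-margin classifier of at most $n+1$ samples. The penalty decides which samples these are, but it has no further effect on the classifier. Hence $\|\mathbf w\|$ is a staircase function of $C$, and one is led to the following question.

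*How does this staircase grow, and how many steps does it have? That is, how many different classifiers can tuning produce?*

Different steps have different numbers of violated samples, so there are at most $m/2+1$ of them. To our knowledge, no better bound has been proved for random data. Our contributions are as follows.

(C1) We show that $m/2+1$ steps can occur with $n=1$ and $C\in[1,2]$.

(C2) We prove that for independent samples from an arbitrary distribution, the expected number of steps for $C\in[C_0,C_1]$ is
$$
O\Big(n^7(\log m)^6\,\big(1+m^{1/3}\log^{2/3}(C_1/C_0)\big)\Big).
$$
No density, moment, margin or uniqueness assumption is needed. A similar bound holds when the features are chosen adversarially and only the labels are noisy.

(C3) We show that the exponent $1/3$ is sharp. For smooth distributions in fixed dimension, the whole path has $m^{1/3}$ steps, and the part beyond a penalty $C$ has $(m^2/C)^{1/9}$ steps, up to logarithmic factors. A fixed range of penalties thus yields about $m^{2/9}$ classifiers.

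(C4) We derive the growth law $\|\mathbf w\|^3\sim q_*Cm$, where $q_*$ is the density of the data at the best separating hyperplane. Its relative error is $m^{-2/9}$ up to logarithmic factors, both from above and from below.

Section 2 reviews earlier work. Section 3 describes the path and introduces layers of support vectors. Section 4 gives the distribution-free bounds, and Section 5 gives the sharp asymptotics. Section 6 concludes. All proofs are in the Supplement at the end.

## 2 Related Work

Work on (1) has concentrated on one penalty at a time. Brooks [2] gave integer programming formulations and a consistency result. Stationarity and local duality are studied in [1] and [3]. Exact algorithms and hardness results for the unregularized problem appear in [4] and [5]. Three other lines of work bear on our question.

- *Solution paths.* The path of the hinge-loss SVM is piecewise linear after reparametrization [6], and it can have exponentially many pieces [7]. Paths of $\ell_0$-penalized problems are piecewise constant [8]. Such a path can be computed with a number of exact solver calls proportional to its number of steps [9].

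- *Cube-root asymptotics.* Kim and Pollard [10] obtained $m^{-1/3}$ rates for estimators that optimize a count. The closest analogues of our bound are one-dimensional. Isotonic regression with a bounded signal has $O(m^{1/3})$ distinct values on average [11], and the Grenander estimator has a number of jumps of that order [12]. Those proofs use the structure of convex minorants on the line.

- *Isolation and smoothed analysis.* Random coefficients separate the best solution of a discrete problem from its competitors [13], [14]. With $m$ random coefficients of bounded density, a binary problem with two objectives has $O(m^2)$ Pareto optima on average [15]. That bound exceeds the trivial one for (1), and it requires continuous noise.

Our proof borrows several ideas. A point that beats the optimum of a convex program must violate a constraint of its basis; Clarkson [16] and Matoušek [17] built algorithms on this fact. Romao, Papachristodoulou and Margellos [18] remove bases repeatedly in scenario optimization. We use bases to tell solutions apart, in the spirit of non-clashing teaching sets [19]. The small random modification of the data in Supplement S.3 is a form of sprinkling [20].

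## 3 Solution Path of $L_{0/1}$-SVM

Put $d:=n+1$. A classifier $\theta=(\mathbf w,b)$ *satisfies* a labelled point $(\mathbf x,y)$ if $y(\langle\mathbf w,\mathbf x\rangle+b)\ge1$, and *violates* it otherwise. Denote

$$
\Omega(\theta):=\tfrac12\|\mathbf w\|^2,\qquad k(\theta):=\text{number of violated samples},\qquad F_C(\theta):=\Omega(\theta)/C+k(\theta).
$$

Problem (1) is the minimization of $F_C$. Throughout, "minimizer" means global minimizer, and $m\ge2$.

### 3.1 Steps of the Path

For a finite family $U$ of labelled points that can all be satisfied at once, let $\Omega(U)$ be the least value of $\Omega$ among classifiers satisfying $U$. It is positive exactly when $U$ contains both labels.

**Lemma 3.1.** *If $\Omega(U)>0$, then it is attained at a unique classifier $\theta(U)$, and some $B\subseteq U$ with $|B|\le d$ has $\theta(B)=\theta(U)$. Minimizers of $F_C$ exist. Each minimizer with $\mathbf w\ne0$ equals $\theta(U)$, where $U$ is the family of samples that it satisfies.*

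We call such a $B$ a *basis* of $U$. The basis constructed in the proof consists of points with nonzero multipliers on the support hyperplanes. For a minimizer, these are the $L_{0/1}$ support vectors of [1].

**Lemma 3.2.** *Let $\theta$ minimize $F_C$, let $\theta'$ minimize $F_{C'}$, and put $D:=k(\theta)-k(\theta')$. Then*
$$
CD\le\Omega(\theta')-\Omega(\theta)\le C'D.\tag{2}
$$
*In particular, equal norms give $D=0$, while $\Omega(\theta')>\Omega(\theta)$ gives $D\ge1$ and $C'\ge C$.*

Both lemmas are proved in Supplement S.1.

**Definition 3.1 (Steps).** For an interval $I$ of penalties, $M(I)$ is the number of distinct values of $\|\mathbf w\|$ among all minimizers of $F_C$ with $C\in I$. The difference between the largest and smallest values of $k$ among these minimizers is denoted by $K(I)$.

By Lemma 3.2, minimizers of equal norm are optimal for the same penalties. If ties are broken by a fixed order, at most $M(I)$ different classifiers are therefore returned on $I$. One of the constant classifiers $(0,\pm1)$ violates at most $m/2$ samples, so

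$$
M(I)\le K(I)+1\le m/2+1.\tag{3}
$$

**Example 3.1 (Worst case).** Let $n=1$ and $m=2p$. Put $\Omega_{p+1}:=0$ and $\Omega_j:=\Omega_{j+1}+2-j/p$ for $j=p,\dots,1$. Place $p$ negative samples at the origin, and one positive sample at each point $x_j=\sqrt{2/\Omega_j}$, $j\le p$.

By Lemma 3.1, it suffices to compare $\theta_j=(2/x_j,-1)$ for $j\le p$ and $\theta_{p+1}=(0,-1)$. They have $\Omega(\theta_j)=\Omega_j$ and $k(\theta_j)=j-1$. The difference
$$
F_C(\theta_{j+1})-F_C(\theta_j)=1-(2-j/p)/C
$$
increases with $j$. Hence $\theta_j$ and $\theta_{j+1}$ are both minimizers at $C=2-j/p$, and $M([1,2])=m/2+1$.

### 3.2 Layers of $L_{0/1}$ Support Vectors

A *pool* is a finite family of labelled points, with repetitions allowed, that contains the training set. Later it will consist of all the points that might have been drawn.

**Definition 3.2 (Layers).** Given a pool and a classifier $\theta$, let $U_1$ be the members of the pool that $\theta$ satisfies. As long as $\Omega(U_j)>0$, choose a basis $B_j$ of $U_j$ by a fixed rule and put $U_{j+1}:=U_j\setminus B_j$. The disjoint sets $B_1,B_2,\dots$ are the *layers* of $\theta$.

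The layers do not depend on which members of the pool belong to the training set.

**Theorem 3.1.** *Let $\theta$ minimize $F_C$, and let $\theta'$ be any classifier with*
$$
g:=\big(\Omega(\theta)-\Omega(\theta')\big)/C>0.
$$
*Then $\theta$ has at least $\lceil g/d\rceil$ layers, and $\theta'$ violates a member of each of the first $\lceil g/d\rceil$.*

Supplement S.2 contains the proof. The theorem supplies one sequence of small sets that detects every competitor of smaller norm. The larger the difference in norm, the more of these sets detect it.

## 4 Distribution-Free Bounds

In this section $I=[C_0,C_1]$ is a fixed interval, $\Lambda:=\log(C_1/C_0)$, and $c$ is an absolute constant.

### 4.1 Arbitrary Features with Outliers

**Theorem 4.1.** *Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^n$ be arbitrary. Let the labels be independent, with $r\le\mathbb P(y_i=1)\le1-r$ for some $r\in(0,1/2]$. Then*
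$$
\mathbb E\,M(I)\le c\,n^6r^{-4/3}(\log m)^5\Big(1+\Lambda^{2/3}\big(\mathbb E\,K(I)\big)^{1/3}\Big).
$$

The proof is in Supplement S.3. Since $K(I)\le m/2$, flipping each label of any data set with a fixed small probability leaves at most $m^{1/3}$ steps on average, up to the displayed factors. This applies in particular to Example 3.1.

The exponent arises as follows. Suppose that $\theta$ is a minimizer. Insert each missing point of its $j$th layer into the training set with probability about $j^{-1/2}$. The squares of these probabilities have only a logarithmic sum, so the law of the data hardly changes. By Theorem 3.1, however, $\theta$ gains about $\sqrt g$ over every competitor of smaller norm.

Now consider two minimizers that both have this advantage and whose violation counts differ by $D$. Their penalties must differ by about $D^{-1/2}$ on the logarithmic scale. The differences $D$ add up to at most $K$, and the logarithmic differences to at most $\Lambda$. This leaves room for only $\Lambda^{2/3}K^{1/3}$ such minimizers.

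### 4.2 Arbitrary Distributions

Random sampling has the same effect as label noise.

**Theorem 4.2.** *Let the training set be either*

(i) *a uniformly random half of any fixed family of $2m$ labelled points, or*

(ii) *an independent sample of size $m$ from any distribution on $\mathbb R^n\times\{-1,1\}$.*

*Then*
$$
\mathbb E\,M(I)\le c\,n^7(\log m)^6\big(1+\Lambda^{2/3}\bar K^{1/3}\big)\tag{4}
$$
*with $\bar K=m$. In case (ii), one may take $\bar K$ to be the largest value of $\mathbb E\,K(I)$ over all sample sizes $m'\le2m$.*

The proof is in Supplement S.4.

**Remark 4.1.** The bounds have two direct consequences.

- The support vectors are few for all penalties together. A single set of at most $(n+1)M(I)$ samples contains, for every $C\in I$, a basis of a minimizer, unless that minimizer is constant.
- By the method of [9], the path on $I$ can be computed with $O(M(I))$ calls to an exact solver for (1).

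### 4.3 Extension

The argument applies to other convex programs with a fixed charge for each violated constraint.

**Theorem 4.3.** *Let $\Omega:\mathbb R^d\to\mathbb R$ be strictly convex and coercive. Let $S_1,\dots,S_m$ be a uniformly random half of any $2m$ closed convex subsets of $\mathbb R^d$. Let $M(I)$ be the number of values of $\Omega$ at minimizers of*
$$
\Omega(\theta)+C\,\#\{i:\theta\notin S_i\},\qquad C\in I.
$$
*Then (4) holds with $d$ in place of $n$ and with $\bar K=m$.*

The necessary changes to the proof are listed at the end of Supplement S.4.

## 5 Sharp Asymptotics

We now fix $n$ and a distribution of $(\mathbf x,y)$, and we draw the samples independently. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on this distribution, and $m$ is large.

Write a nonconstant classifier as $\mathbf w=\mathbf v/\rho$, $b=-t/\rho$, where $\|\mathbf v\|=1$ and $\rho=1/\|\mathbf w\|$ is the half-margin. Its probability of violation is
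$$
R(\mathbf v,t,\rho):=\mathbb P\big(y=1,\ \langle\mathbf v,\mathbf x\rangle<t+\rho\big)+\mathbb P\big(y=-1,\ \langle\mathbf v,\mathbf x\rangle>t-\rho\big).
$$
We make two assumptions.

(A1) For $a=\pm1$, the measure $\mathbb P(y=a,\ \langle\mathbf v,\mathbf x\rangle\in ds)$ has a density $q_a(\mathbf v,s)$ that is positive, bounded and Lipschitz in $(\mathbf v,s)$. Moreover, $\mathbb E\|\mathbf x\|^2<\infty$.

(A2) Some hyperplane beats the constant classifiers: $R_*:=\inf R(\mathbf v,t,0)<\pi_0:=\min_a\mathbb P(y=a)$.

The total density on the two support hyperplanes is
$$
q(\theta):=\partial_\rho R=q_1(\mathbf v,t+\rho)+q_{-1}(\mathbf v,t-\rho).
$$

### 5.1 Number of Steps

**Theorem 5.1.** *Under (A1) and (A2), there is $c_1>0$ for which the following hold.*

(i) *With probability at least $1-m^{-2}$, for all $C\in[c_1/m,\ 2m^2/\log^4m]$, every minimizer $\theta$ is nonconstant, has $q(\theta)\asymp1$, and satisfies*
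$$
\|\mathbf w\|^3=Cm\,q(\theta)\Big[1+O\big((C/m^2)^{1/9}\log^{1/3}m\big)\Big].\tag{5}
$$

(ii) *For $c_1/m\le C\le m^2/\log^4m$,*
$$
\frac{(m^2/C)^{1/9}}{\log^{1/3}m}\ \lesssim\ \mathbb E\,M([C,2C])\ \le\ \mathbb E\,M([C,\infty))\ \lesssim\ (m^2/C)^{1/9}\log^7m.
$$

(iii) *For the whole path,*
$$
m^{1/3}\log^{-1/3}m\ \lesssim\ \mathbb E\,M((0,\infty))\ \lesssim\ m^{1/3}\log^7m.
$$

The proof is in Supplement S.5. Taking $C=c_1/m$ in (ii) shows that the exponent $1/3$ in Theorem 4.2 cannot be lowered, even when $\Lambda=\log2$.

### 5.2 Growth of the Norm

To obtain a deterministic constant in (5), we add the usual identifiability condition.

(A3) The function $R(\mathbf v,t,0)$ has a unique minimizer $(\mathbf v_*,t_*)$. Near this point it exceeds $R_*$ by at least a constant times the squared distance.

Let $q_*$ be the density of $\langle\mathbf v_*,\mathbf x\rangle$ at $t_*$.

**Theorem 5.2.** *Assume (A1)–(A3) and fix $C_0>0$, on which constants may now depend. With probability $1-O(1/\log m)$, the minimizers satisfy*
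$$
\frac{m^{-2/9}}{\log^9m}\ \le\ \Big|\frac{\|\mathbf w\|^3}{q_*Cm}-1\Big|\ \lesssim\ m^{-2/9}\log^{1/3}m.
$$
*The upper bound holds for all $C\in[C_0,2C_0]$. The lower bound holds for all such $C$ outside a set of Lebesgue measure $O(1/\log m)$.*

The proof is in Supplement S.6. In terms of the half-margin, $\rho$ differs from $(q_*Cm)^{-1/3}$ by $m^{-5/9}$, up to logarithms.

**Example 5.1 (Gaussian classes with outliers).** Take equally likely classes $N(\pm\boldsymbol\mu,\Sigma)$ with $\boldsymbol\mu\neq0$ and $\Sigma$ positive definite. Flip each label with probability $r\in[0,1/2)$. Put $A=\langle\mathbf v,\boldsymbol\mu\rangle/\sigma_{\mathbf v}$ and $\sigma_{\mathbf v}^2=\mathbf v^\top\Sigma\mathbf v$. With $\Phi$ the standard normal distribution function,
$$
R(\mathbf v,t,0)=r+\tfrac{1-2r}{2}\big[\Phi(t/\sigma_{\mathbf v}-A)+\Phi(-t/\sigma_{\mathbf v}-A)\big].
$$
Assumptions (A1)–(A3) hold, with $\mathbf v_*$ proportional to $\Sigma^{-1}\boldsymbol\mu$ and $t_*=0$.

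The synthetic experiments of [1] use $\boldsymbol\mu=(0.5,-3)$ and $\Sigma=\mathrm{diag}(0.2,3)$. For these values,
$$
q_*=\sqrt{\frac{7.25}{2\pi\cdot4.25}}\;e^{-2.125}\approx0.0622,
$$
whatever the flipping rate.

When $r>0$, the labels satisfy the hypothesis of Theorem 4.1 conditionally on the features. So the exponent $1/3$ in that theorem is sharp as well.

## 6 Conclusion

On random data in fixed dimension, the path of the $L_{0/1}$-SVM is much shorter than its worst case. Any polynomial range of penalties gives at most $m^{1/3}$ steps on average, for every distribution. Smooth distributions attain this order, and they give $m^{2/9}$ steps in a fixed range. All three statements are up to logarithmic factors.

The exponents of $m$ are sharp, but the powers of $n$ and $\log m$ are probably not, and they make the upper bounds asymptotic in nature. The results concern global minimizers and say nothing about the output of a local method. The correct dependence on $n$ remains open.

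## Supplement

### S.1 Proofs of Lemmas 3.1 and 3.2

The problem defining $\Omega(U)$ is a feasible convex quadratic program that is bounded below, so it has a solution. The vector $\mathbf w$ is unique by strict convexity. The KKT conditions give
$$
(\mathbf w,0)=\sum_{i\in U}\alpha_iy_i(\mathbf x_i,1),\qquad\alpha_i\ge0,
$$
with $\alpha_i>0$ only on tight constraints. By Carathéodory's theorem for cones, we may assume that the support $B$ of $\alpha$ has at most $d$ members.

Suppose that $\Omega(U)>0$. Then $B$ is nonempty, and the same KKT conditions certify optimality for $B$ alone. By complementary slackness, the members of $B$ are tight at every solution of either problem. This determines $b$, so $\theta(B)=\theta(U)$ is unique.

Now let $U$ be the family of samples satisfied by a classifier $\theta$. Replace $\theta$ by $\theta(U)$ if $\Omega(U)>0$, and by a suitable $(0,\pm1)$ otherwise. Neither $\Omega$ nor $k$ increases. There are finitely many replacements, so minimizers exist. If $\theta$ is a minimizer, then $\Omega$ cannot decrease under the replacement. When $\mathbf w\ne0$, uniqueness then gives $\theta=\theta(U)$.

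The two inequalities in (2) are $F_C(\theta)\le F_C(\theta')$ and $F_{C'}(\theta')\le F_{C'}(\theta)$. ∎

### S.2 Proof of Theorem 3.1

Let $J$ be the number of layers, so that $\Omega(U_{J+1})=0$. For $j\le J+1$, take a classifier that attains $\Omega(U_j)$. Any sample that it violates and $\theta$ satisfies lies in $B_1\cup\dots\cup B_{j-1}$. There are at most $(j-1)d$ such samples. The optimality of $\theta$ therefore gives
$$
\Omega(U_j)\ge\Omega(\theta)-C(j-1)d.
$$

If $j\le\lceil g/d\rceil$, then $(j-1)d<g$, and so $\Omega(U_j)>\Omega(\theta')\ge0$. This excludes $J+1\le\lceil g/d\rceil$. It also gives $\Omega(B_j)=\Omega(U_j)>\Omega(\theta')$, so $\theta'$ cannot satisfy all of $B_j$. ∎

### S.3 Proof of Theorem 4.1

We work in a model that also serves for Theorem 4.2.

- There are independent *slots*. Each has two outcomes, both of probability at least $r$.
- An outcome is a labelled point or is *void*. A void outcome counts as violated by every classifier.
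- No classifier satisfies both outcomes of a slot.
- The pool consists of all nonvoid outcomes and has at most $2m$ members.

The training set consists of the nonvoid outcomes that are drawn. Void outcomes add a constant to $k$, so they do not affect the minimizers, $M$ or $K$. Put $L:=d\log(6m)$.

**Proposition S.1.** *In this model,*
$$
\mathbb E\,M(I)\le c\,(d/r)^{4/3}L^{14/3}\Big(1+\Lambda^{2/3}\big(\mathbb E\,K(I)\big)^{1/3}\Big).
$$

Theorem 4.1 is the case in which slot $i$ has the outcomes $(\mathbf x_i,1)$ and $(\mathbf x_i,-1)$.

*Proof.* **Step 1: candidates.** Let $\Theta$ consist of $(0,\pm1)$ and all $\theta(B)$, where $B$ is a satisfiable subfamily of the pool with both labels and $|B|\le d$. This set is not random, and $|\Theta|\le(6m)^d=e^L$. Fix a total order on it.

Call $\theta\in\Theta$ *selected* if, for some $C\in I$, it minimizes $F_C$ and comes first among the minimizers in $\Theta$ that have its norm. By Lemmas 3.1 and 3.2, exactly $M(I)$ candidates are selected.

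Put
$$
g_0:=512\,dL^4/r,\qquad\kappa:=\frac1L\sqrt{\frac r{8d}}.
$$
Call $\theta$ *isolated* if it is selected with a penalty $C$ that has the following further property:
$$
F_C(\theta')-F_C(\theta)\ge\kappa\sqrt g\quad\text{for all }\theta'\in\Theta\text{ with }g=\frac{\Omega(\theta)-\Omega(\theta')}C\ge g_0.\tag{6}
$$

**Step 2: few candidates are isolated.** Fix the training set. List the isolated candidates $\theta_1,\dots,\theta_N$ by increasing norm, with corresponding penalties $C^{(1)},\dots,C^{(N)}$. Their norms are distinct. By Lemma 3.2, the penalties are nondecreasing and $k$ is strictly decreasing along the list.

Let $s:=\lceil2g_0\rceil$. For $i\le N-s$, put
$$
D:=k(\theta_i)-k(\theta_{i+s})\ge s,\qquad\lambda:=\log\big(C^{(i+s)}/C^{(i)}\big).
$$
We claim that
$$
\lambda\sqrt D\ge\kappa/\sqrt2.\tag{7}
$$

This is clear if $\lambda>\log2$, so assume $\lambda\le\log2$. By (2), the number $g=(\Omega(\theta_{i+s})-\Omega(\theta_i))/C^{(i+s)}$ satisfies $g\ge De^{-\lambda}\ge D/2\ge g_0$. Apply (6) to $\theta_{i+s}$ with competitor $\theta_i$. This gives
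$$
\kappa\sqrt{D/2}\le D-g\le D(1-e^{-\lambda})\le D\lambda,
$$
which is (7).

Use (7) for $i=1,1+s,1+2s,\dots$. The corresponding values of $\lambda$ sum to at most $\Lambda$, and those of $D$ sum to at most $K(I)$. Hölder's inequality yields
$$
\Big\lfloor\frac{N-1}s\Big\rfloor\Big(\frac{\kappa^2}2\Big)^{1/3}\le\sum\lambda^{2/3}D^{1/3}\le\Lambda^{2/3}K(I)^{1/3}.
$$
Hence, for every training set,
$$
N\le s\Big(1+(16dL^2/r)^{1/3}\Lambda^{2/3}K(I)^{1/3}\Big).\tag{8}
$$

**Step 3: a small modification isolates a selected candidate.** Fix $\theta\in\Theta$. Its layers are not random. There are at most $2m$ of them, and each slot contributes at most one point to their union. Put
$$
\tau_j:=\frac r{L\sqrt{rj+1}}.
$$

Let $\omega$ be the drawn outcomes. We construct $\omega'$ as follows, independently for each slot. Suppose that a point $z\in B_j$ has probability $p$ in its slot. If $z$ was not drawn, replace the outcome of that slot by $z$ with probability $\tau_j/(1-p)\le1$. Thus $z$ is *inserted* with unconditional probability $\tau_j$, and the insertions are independent.

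Each insertion lowers $k(\theta)$ by one, because $\theta$ violates the other outcome of the slot. It lowers $k(\theta')$ by at most one for any $\theta'$. It does not lower $k(\theta')$ at all if $\theta'$ violates the inserted point. Let $X(\theta')$ be the number of inserted points that $\theta'$ violates. Then, for every $C$,
$$
F_C^{\omega'}(\theta')-F_C^{\omega'}(\theta)\ \ge\ F_C^{\omega}(\theta')-F_C^{\omega}(\theta)+X(\theta').\tag{9}
$$

Each $X(\theta')$ is a sum of independent Bernoulli variables. Denote its mean by $\mu(\theta')$. Let $\mathcal E$ be the event that $X(\theta')\ge\mu(\theta')/2$ for all $\theta'\in\Theta$ with $\mu(\theta')\ge16L$. The Chernoff bound $\mathbb P(X<\mu/2)\le e^{-\mu/8}$ gives
$$
\mathbb P(\mathcal E^c)\le e^Le^{-2L}=e^{-L}.
$$

Suppose that $\theta$ is selected for $\omega$ with penalty $C$, and that $\mathcal E$ occurs. By (9), $\theta$ still minimizes $F_C$ for $\omega'$, and no new minimizer appears. So $\theta$ is still selected with $C$.

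Let $\theta'\in\Theta$ have $g\ge g_0$, and put $J=\lceil g/d\rceil$. Then $J\ge1/r$. Theorem 3.1, applied to $\omega$, gives
$$
\mu(\theta')\ge\sum_{j\le J}\tau_j\ge\frac{Jr}{L\sqrt{2rJ}}\ge\frac1L\sqrt{\frac{rg}{2d}}=2\kappa\sqrt g\ge16L.
$$
Hence $X(\theta')\ge\kappa\sqrt g$, and (9) shows that (6) holds for $\omega'$. We have proved
$$
\mathbb P(\theta\text{ is selected for }\omega)\le\mathbb P(\theta\text{ is isolated for }\omega')+e^{-L}.\tag{10}
$$

**Step 4: the modification hardly changes the law.** The density of $\omega'$ with respect to $\omega$ is $Z=\prod_z(1+\varphi_z)$, the product being over all layer points. For $z\in B_j$,
$$
\varphi_z=\begin{cases}\tau_j/p,&\text{if }z\text{ is the outcome of its slot},\\-\tau_j/(1-p),&\text{otherwise}.\end{cases}
$$
These variables are independent and centred, and they satisfy
$$
|\varphi_z|\le\frac1L,\qquad\mathbb E\varphi_z^2=\frac{\tau_j^2}{p(1-p)}\le\frac2{L^2j}.
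$$
Therefore $\sum_z\mathbb E\varphi_z^2\le2d(1+\log2m)/L^2\le2/L$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb EZ^L\le\prod_z\mathbb Ee^{L\varphi_z}\le\prod_z\big(1+L^2\mathbb E\varphi_z^2\big)\le e^{2L}.
$$
For any event $G$, Hölder's inequality now gives
$$
\mathbb P(\omega'\in G)\le e^2\,\mathbb P(\omega\in G)^{1-1/L}\le e^3\big(\mathbb P(\omega\in G)+e^{-L}\big).\tag{11}
$$
The last inequality follows by distinguishing whether $\mathbb P(\omega\in G)\ge e^{-L}$.

Apply (11) to the event in (10), and sum over the at most $e^L$ candidates. We obtain
$$
\mathbb E\,M(I)\le e^3(\mathbb EN+1)+1.
$$
The proposition follows from (8), Jensen's inequality and $s\le1025\,dL^4/r$. ∎

### S.4 Proofs of Theorems 4.2 and 4.3

Fix a pool of $2m$ points. Let $\tilde{\mathbb P}$ keep each point independently with probability $1/2$, and let $\mathbb P_m$ choose a uniformly random subset of size $m$. Proposition S.1 applies to $\tilde{\mathbb P}$ with $r=1/2$, each slot having one void outcome. We transfer its bound to $\mathbb P_m$. We may assume $L\le m/400$, since otherwise (3) suffices.

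Fix $\theta\in\Theta$, and let $\mathcal A$ be the event that $\theta$ is selected. As in (9), $\mathcal A$ is preserved by adding a point that $\theta$ satisfies, and by deleting a point that $\theta$ violates.

Suppose that $\theta$ satisfies $a$ points of the pool and violates $a'=2m-a$. Among the subsets with $x$ satisfied and $x'$ violated points, let $G(x,x')$ be the fraction that lie in $\mathcal A$. Then $G$ is nondecreasing in $x$ and nonincreasing in $x'$. With $\beta_a(x):=\binom ax2^{-a}$,
$$
\tilde{\mathbb P}(\mathcal A)=\sum_{x,x'}G(x,x')\beta_a(x)\beta_{a'}(x'),\qquad
\mathbb P_m(\mathcal A)=\sum_{x+x'=m}G(x,x')\frac{\beta_a(x)\beta_{a'}(x')}{\beta_{2m}(m)}.
$$

Assume that $a\ge m$. The case $a'\ge m$ is the same, with $x'$ decreased instead of $x$ increased. By Hoeffding's inequality for sampling without replacement [21], the terms with $|x-a/2|>\sqrt{mL}$ contribute at most $2e^{-2L}$ to $\mathbb P_m(\mathcal A)$.

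For $0\le x\le a/2+2\sqrt{mL}$ we have
$$
\frac{\beta_a(x+1)}{\beta_a(x)}=\frac{a-x}{x+1}\ge1-10\sqrt{L/m}\ge\frac12.
$$
So each remaining $x$ satisfies $\beta_a(x+j)\ge e^{-20}\beta_a(x)$ for all integers $0\le j\le\sqrt{m/L}$. The pairs $(x+j,m-x)$ are distinct, and $G(x+j,m-x)\ge G(x,m-x)$. Hence
$$
\tilde{\mathbb P}(\mathcal A)\ge e^{-20}\sqrt{m/L}\;\beta_{2m}(m)\big(\mathbb P_m(\mathcal A)-2e^{-2L}\big).
$$
We have $\beta_{2m}(m)\ge1/(2\sqrt m)$. Summing over $\Theta$ gives
$$
\mathbb E_mM(I)\le2e^{20}\sqrt L\;\tilde{\mathbb E}M(I)+2.
$$
Together with Proposition S.1 and $K(I)\le m$, this proves (i).

For (ii), draw the pool independently from the distribution. Under $\mathbb P_m$ the training set is an independent sample of size $m$. Under $\tilde{\mathbb P}$, given its size $m'\le2m$, it is an independent sample of size $m'$. Averaging over the pool and applying Jensen's inequality proves (ii).

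For Theorem 4.3, normalize $\min\Omega=0$, and say that $\theta$ satisfies $S_i$ if $\theta\in S_i$. Every satisfiable family $U$ has a unique minimizer $\theta(U)$.

Suppose that $\Omega(U)>0$. The members of $U$ and the convex set $\{\Omega<\Omega(U)\}$ have no common point. By Helly's theorem, some $d+1$ or fewer of these sets have no common point. The sublevel set must be among them, since $U$ is satisfiable. The others form a nonempty basis of size at most $d$.

Lemma 3.1 therefore holds, with the unconstrained minimizer in place of the constant classifiers. The rest of the proof is unchanged, apart from the trivial bounds, which become $M\le m+1$ and $K\le2m$. ∎

### S.5 Proof of Theorem 5.1

We use the relative deviation inequalities of Vapnik and Chervonenkis [22, Theorem 5.1]. Let a class of sets have shatter coefficient $\mathcal S$, and put $\alpha=(\log\mathcal S(2m)+\log(8/\delta))/m$. With probability at least $1-\delta$, every set $A$ in the class satisfies
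$$
P(A)-P_m(A)\le2\sqrt{\alpha P(A)},\qquad P_m(A)-P(A)\le2\sqrt{\alpha P_m(A)},
$$
where $P_m$ is the empirical measure.

Apply this to the sets $\{y=a,\ \langle\mathbf v,\mathbf x\rangle\in J\}$, where $J$ is any interval. Their shatter coefficient is polynomial in $m$. So, with probability at least $1-m^{-2}$, all these sets satisfy
$$
|mP_m(A)-mP(A)|\lesssim\sqrt{mP(A)\log m}+\log m.\tag{12}
$$

**Part (i).** Assume (12). Then $k/m$ is uniformly within $O(\sqrt{\log m/m})$ of $R$.

*Location of the minimizer.* Put $\varepsilon=(\pi_0-R_*)/5$. Fix a classifier with half-margin $\rho_0>0$ and $R\le R_*+2\varepsilon$. Put $c_1=1/(2\varepsilon\rho_0^2)$. For $C\ge c_1/m$,
$$
\min F_C\le m(R_*+3\varepsilon+o(1)).
$$
So every minimizer $\theta=(\mathbf v,t,\rho)$ is nonconstant and has $R(\theta)\le\pi_0-\varepsilon$.

Choose $T$ with $\mathbb P(\|\mathbf x\|\ge T)<\varepsilon$. If $t+\rho>T$ or $t-\rho<-T$, then $\theta$ violates every point of one class inside the ball of radius $T$. This would give $R(\theta)>\pi_0-\varepsilon$. Hence $|t|+\rho\le T$, and $q(\theta)\asymp1$ by (A1) and compactness.

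*The margin is not too small.* Let $A\ge8$ be a constant, and suppose that $m\rho<A\log m$. By (12), doubling $\rho$ raises $k$ by $O(A\log m)$. It lowers $\Omega/C$ by
$$
\frac3{8C\rho^2}\ge\frac{3\log^2m}{16A^2}.
$$
For large $m$ this contradicts optimality. Therefore
$$
\gamma:=\Big(\frac{\log m}{m\rho}\Big)^{1/3}\le A^{-1/3}.
$$

*The growth law.* Put $Y:=1/(Cm\rho^3)$, and replace $\rho$ by $\rho(1\pm\gamma)$. The term $\Omega/C$ changes by $m\rho Y(\mp\gamma+O(\gamma^2))$. By (A1) and (12), $k$ changes by
$$
\pm m\rho\gamma\,q(\theta)+O\big(m\rho^2\gamma^2+\sqrt{m\rho\gamma\log m}+\log m\big)=m\rho\big(\pm\gamma\,q(\theta)+O(\gamma^2)\big).
$$
Here we used $\log m=m\rho\gamma^3$ and $\rho\le T$.

Neither replacement lowers $F_C$, so $|Y-q(\theta)|\lesssim\gamma(1+Y)$, with a constant independent of $A$. Choosing $A$ large gives $Y\asymp1$. Thus $\rho\asymp(Cm)^{-1/3}$ and $\gamma\asymp(C/m^2)^{1/9}\log^{1/3}m$, which proves (5).

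**Lower bound in (ii).** Suppose that the same norm occurs at penalties $C',C''\in[C,2C]$. By Lemma 3.2, one classifier $\theta$ is then optimal for both. Applying (5) twice to this $\theta$ gives
$$
|\log(C'/C'')|\lesssim(C/m^2)^{1/9}\log^{1/3}m.
$$
The steps cover an interval of logarithmic length $\log2$. So the lower bound holds on the event (12), and hence in expectation.

**Upper bound in (ii).** Apply (12) to a sample of size $2m$, and consider its first $m'\le2m$ points. Let $\theta_\infty$ minimize $k$ on these points, and put $\rho'=(Cm)^{-1/3}$.

If $\theta_\infty$ is nonconstant with half-margin less than $\rho'$, enlarge its half-margin to $\rho'$. This adds $O(m\rho'+\log m)$ violations. In every case the resulting classifier has $\Omega/C\le m\rho'/2$. Therefore
$$
\min F_C\le k(\theta_\infty)+O(m\rho'+\log m).
$$
Every minimizer for a penalty at least $C$ has $k(\theta_\infty)\le k\le\min F_C$. Since $m\rho'=(m^2/C)^{1/3}$, and (12) fails with probability at most $m^{-2}$,
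$$
\mathbb E\,K([C,\infty))\lesssim(m^2/C)^{1/3}+\log m\tag{13}
$$
for all $C>0$ and all sample sizes $m'\le2m$.

By (3) and (13), $\mathbb E\,M([m^2,\infty))\lesssim\log m$. On $[C,m^2]$ we apply Theorem 4.2, with $\Lambda\lesssim\log m$ and $\bar K\lesssim(m^2/C)^{1/3}$. This gives the upper bound.

**Part (iii).** The lower bound is (ii) with $C=c_1/m$.

For the upper bound, a nonconstant minimizer satisfies a sample of each class, so $\|\mathbf w\|\ge1/\max_i\|\mathbf x_i\|$. It also has $\|\mathbf w\|^2\le Cm$. Thus a nonconstant minimizer with $C\le m^{-3}$ requires $\max_i\|\mathbf x_i\|\ge m$, which has probability $O(1/m)$. By (3), these penalties contribute $O(1)$ steps on average.

Theorem 4.2 bounds the contribution of $[m^{-3},m^2]$ by $O(m^{1/3}\log^7m)$. The remaining penalties were treated above. ∎

### S.6 Proof of Theorem 5.2

Assume (12), and let $(\mathbf v,t,\rho)$ be a minimizer for some $C\in[C_0,2C_0]$. By S.5, $\rho\asymp m^{-1/3}$ and $|t|\le T$. Let $h$ be the distance from $(\mathbf v,t)$ to $(\mathbf v_*,t_*)$.

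The classifier $(\mathbf v_*,t_*,\rho)$ has the same norm as the minimizer, so it has at least as many violations. Hence
$$
R(\mathbf v,t,\rho)\le R(\mathbf v_*,t_*,\rho)+O\big(\sqrt{\log m/m}\big).
$$
By (A1),
$$
R(\mathbf v,t,\rho)=R(\mathbf v,t,0)+\rho\big(q_*+O(h+\rho)\big).
$$
By (A3), continuity and compactness, $R(\mathbf v,t,0)-R_*\gtrsim h^2$. Combining these facts gives
$$
h^2\lesssim\rho h+\rho^2+\sqrt{\log m/m},
$$
so $h\lesssim(\log m/m)^{1/4}$. Consequently $q(\theta)=q_*+o(m^{-2/9})$, and (5) gives the upper bound.

By Theorem 5.1(ii) and Markov's inequality, $M([C_0,2C_0])\le m^{2/9}\log^8m$ with probability $1-O(1/\log m)$. Put $\eta=m^{-2/9}/\log^9m$. For any one value $W$ of the norm, the penalties $C\in[C_0,2C_0]$ with
$$
|W^3/(q_*Cm)-1|<\eta
$$
form a set of measure $O(\eta)$. The union of these sets over all steps has measure $O(1/\log m)$. Outside this union the lower bound holds. ∎
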